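# A Direct Proof of Combined Approximability for Uniform Operational Consistent Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operational consistent query answering (CQA) repairs an inconsistent database by deleting conflicting facts step by step. A candidate answer is rated by the fraction of repairs, or of complete repairing sequences, that support it. Calautti, Livshits, Pieris and Schneider proved that both fractions admit a fully polynomial-time randomized approximation scheme in combined complexity, for primary keys and self-join-free conjunctive queries of bounded generalized hypertreewidth. Their proof introduces a counting complexity class and rests on the approximation scheme for tree automata. We give a short proof of the same theorem that uses no automata, no circuits and no earlier approximate counting result. Our algorithm merges weighted tables of partial repairs along a decomposition of the query, and shrinks each table by sampling. One inequality shows that a single draw carries only a small share of the count, and a Chernoff bound completes the analysis.

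## 1 Introduction

Consistent query answering (CQA) asks what a query should return over a database that violates its constraints [2]. In the operational approach of Calautti, Libkin and Pieris [6], conflicts are resolved one at a time. For keys, a step picks two conflicting facts and deletes one or both of them, and the process ends in a *repair* when no conflict is left. The uniform version of this approach [7] rates an answer by the fraction of repairs in which it holds, or by the fraction of repairing sequences that end in such a repair.

**Example 1.1.** Take the facts Booked(ann, f1), Booked(ann, f2), Booked(ann, f3), Dest(f1, Rome) and Dest(f1, Oslo), where the first attribute of each relation is a key. A repair keeps at most one fact of each relation, so there are 12 repairs. Only one of them has Ann booked on a flight to Rome. It is reached by 8 of the 99 complete repairing sequences. The two ratings of this answer are therefore $1/12$ and $8/99$. ∎

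Both fractions are #P-hard to compute. For primary keys and a fixed conjunctive query, they admit a fully polynomial-time randomized approximation scheme (FPRAS) [7]. Calautti, Livshits, Pieris and Schneider [8] showed that the query may be part of the input, provided it is self-join-free and has bounded generalized hypertreewidth. The goal of this paper is an elementary proof of their theorem.

### 1.1 Our Contributions

We prove the theorem of [8] in full, for repairs and for sequences, with one algorithm. The proof has three steps:

1. Along a decomposition of the query, a partial repair interacts with the rest of the database in only polynomially many ways (Lemma 4.4).
2. Consequently, a weighted table of partial repairs can be replaced by a small sample with little effect on the count (Lemma 4.5).
3. The repairs and the sequences are both described by a product of small tables, one for each block of conflicting facts (Section 5).

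We use as black boxes only a Chernoff bound and the classical algorithms for decomposing and evaluating queries of bounded width.

The original proof defines alternating Turing machines with output and a counting class SpanTL. It puts the input in a normal form, places the two counting problems in SpanTL, and reduces SpanTL to counting the trees accepted by a tree automaton. The approximation itself is then supplied by Arenas, Croquevielle, Jayaram and Riveros [3]. This route builds on the work of van Bremen and Meel [5] on probabilistic databases. From [5, 8] we keep the idea of following the decomposition, and from [7, 8] the multinomial count of interleavings.

Approximation schemes have since been found for context-free grammars and DNNF circuits, first by Meel and de Colnet [14], then by Sun and Meel [16] (for grammars) and by Vatsa and Eiers [17]. The last is the simplest we know, and the closest to ours, since it also propagates weighted samples bottom-up. A proof based on these schemes must still encode repairs and sequences as a circuit or a grammar. It also inherits an analysis of correlated samples, because each gate has its own list and the lists are reused. In [17], this is a second-moment argument that plants a word along a derivation tree. We instead keep a *single* table for each set of blocks. The count is then linear in each table when the others are fixed, so each sampling step can be analyzed on its own. This relies on one fixed tree of merges, and we make no claim about general circuits or grammars.

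The ingredients of our sampling step are known from work on coresets. Alternating merges with sampling is the merge-and-reduce paradigm [12], and sampling within groups appears in [9]. Bounding the influence of a draw is the idea of sensitivity sampling [13]. In particular, Rafiey and Yoshida [15, Section 5.2] sparsify a coverage function by sampling each element according to the smallest set that contains it, and we use a weighted, grouped form of their rule. Our covers are the rectangle covers of knowledge compilation [4], and they play the role of the substitution arguments in [14, 17]. Our contribution is to show that these ingredients suffice for the theorem.

## 2 Preliminaries

**Databases and Keys.** A *database* $D$ is a finite set of facts $R(c_1,\dots,c_r)$ over constants. A *key* for $R$ is a set of positions of $R$. Two distinct $R$-facts *conflict* if they agree on these positions. A set $\Sigma$ of *primary keys* has at most one key per relation name. In that case, being equal or in conflict is an equivalence relation on $D$, whose classes are called *blocks*. The facts of a block share their relation name. A subset of $D$ is *consistent* if it has at most one fact from each block.

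**Conjunctive Queries.** A *conjunctive query* (CQ) $Q(\bar x)$ is a finite set of atoms over variables and constants, with a tuple $\bar x$ of answer variables. It is *self-join-free* if no two atoms have the same relation name, and *Boolean* if $\bar x$ is empty. A *homomorphism* from a set of atoms to $D$ is an assignment $h$ of constants to its variables such that $h(\alpha)\in D$ for every atom $\alpha$. We write $\bar c\in Q(D)$ if some homomorphism from $Q$ to $D$ sends $\bar x$ to $\bar c$. For Boolean $Q$ we write $D\models Q$.

A *generalized hypertree decomposition* of $Q$ is a tree $T$ in which each node $v$ has a *bag* $\chi(v)$ of non-answer variables and a set $\lambda(v)$ of atoms of $Q$, such that:

- the non-answer variables of each atom lie together in some bag;
- the nodes whose bags contain a given variable form a connected subtree;
- every variable of $\chi(v)$ occurs in $\lambda(v)$.

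Its *width* is $\max_v|\lambda(v)|$, and the least possible width is the *generalized hypertreewidth* of $Q$. We write $\mathsf{SJF}$ for the self-join-free CQs and $\mathsf{GHW}_k$ for the CQs of generalized hypertreewidth at most $k$. Replacing variables by constants, and deleting them from the bags, turns a decomposition into one of no larger width.

**Standard Tools.** We use the following facts, where $k$ is a constant.

- **(F1)** For a Boolean CQ in $\mathsf{GHW}_k$, a generalized hypertree decomposition of width at most $3k+1$ can be computed in polynomial time [1, 11].
- **(F2)** Given $D$, a Boolean CQ $Q$, and a generalized hypertree decomposition of $Q$ of width at most $k$, one can decide $D\models Q$ in polynomial time [11, 18].
- **(F3)** If $S$ is a sum of independent random variables with values in $[0,b]$, where $b>0$, and $S$ has mean $\mu$, then $\Pr[|S-\mu|>\eta\mu]\le 2e^{-\eta^2\mu/(3b)}$ for all $0<\eta<1$ [10, Theorem 1.1].

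## 3 Uniform Operational CQA

The following notions come from [6, 7].

**Definition 3.1 (Repairing Sequence).** An operation $-F$ deletes a non-empty set $F$ of facts. It is *justified* in a database if $F\subseteq\{f,g\}$ for two conflicting facts $f,g$ of that database. A *$(D,\Sigma)$-repairing sequence* $s$ is a sequence of operations, applied in turn starting from $D$, each of which is justified when it is applied. It is *complete* if its result $s(D)$ is consistent, and $s(D)$ is then an *operational repair*. ∎

Let $\mathsf{CRS}(D,\Sigma)$ be the set of complete repairing sequences and $\mathsf{ORep}(D,\Sigma)$ the set of operational repairs. The two relative frequencies of a tuple $\bar c$ are

$$\mathsf{RF}^{\mathsf{ur}}=\frac{|\{X\in\mathsf{ORep}(D,\Sigma): \bar c\in Q(X)\}|}{|\mathsf{ORep}(D,\Sigma)|},\qquad 
\mathsf{RF}^{\mathsf{us}}=\frac{|\{s\in\mathsf{CRS}(D,\Sigma): \bar c\in Q(s(D))\}|}{|\mathsf{CRS}(D,\Sigma)|}.$$

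### 3.1 Problems of Interest

For $\star\in\{\mathsf{ur},\mathsf{us}\}$ and a class $\mathsf Q$ of CQs, we consider:

> PROBLEM: $\mathsf{OCQA}^\star[\mathsf Q]$
>
> INPUT: A database $D$, primary keys $\Sigma$, a query $Q(\bar x)\in\mathsf Q$, and a tuple $\bar c$ of $|\bar x|$ constants.
>
> OUTPUT: $\mathsf{RF}^\star$.

An *FPRAS* also receives $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, it returns a number within a factor $1\pm\epsilon$ of the correct output. Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. We prove the main result of [8].

**Theorem 3.2.** *Fix $k>0$. Then both $\mathsf{OCQA}^{\mathsf{ur}}[\mathsf{SJF}\cap\mathsf{GHW}_k]$ and $\mathsf{OCQA}^{\mathsf{us}}[\mathsf{SJF}\cap\mathsf{GHW}_k]$ have an FPRAS.*

It is also shown in [8] that neither restriction on the query can be dropped unless $\mathrm{RP}=\mathrm{NP}$. We do not revisit those lower bounds.

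### 3.2 Plan of Attack

Section 4 gives an FPRAS for a problem in which every block comes with a weighted table of possible outcomes. Section 5 chooses the tables so that this problem computes $\mathsf{RF}^{\mathsf{ur}}$ or $\mathsf{RF}^{\mathsf{us}}$. The three proofs deferred from Section 4 are in the appendices.

## 4 Resampling Partial Repairs

Throughout this section, $D$ is a database with $n\ge1$ facts and $m$ blocks, and $Q$ is a Boolean query in $\mathsf{SJF}\cap\mathsf{GHW}_k$. A *part* is a union of blocks.

### 4.1 Tables

A row of a table records which facts of a part survive and how many operations were spent on that part.

**Definition 4.1 (Table).** A *row* over a part $E$ is a pair $(X,\ell)$ with $X\subseteq E$ and *length* $\ell\in\{0,\dots,|E|\}$. A *table* $w$ over $E$ gives each row a non-negative rational weight. Only the rows of positive weight are stored. We write $w(S)$ for the weight of a set $S$ of rows, and $|w|$ for the total weight. If $E=D$, then $\mathsf{val}(w)$ is the total weight of the rows $(X,\ell)$ with $X\models Q$. ∎

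The *product* $w\otimes u$ of tables over disjoint parts is a table over their union. Each pair of rows $(X,\ell)$ and $(Y,j)$ adds

$$\binom{\ell+j}{\ell}\,w(X,\ell)\,u(Y,j)$$

to the weight of the row $(X\cup Y,\ell+j)$. This product is commutative and associative: with several factors, a choice of rows of lengths $\ell_1,\dots,\ell_p$ contributes the product of their weights times $(\ell_1+\dots+\ell_p)!/(\ell_1!\cdots\ell_p!)$. The empty product is the table with the single row $(\emptyset,0)$, of weight 1.

Given a table $w_B$ over each block $B$, put $w_E=\bigotimes_{B\subseteq E}w_B$ for each part $E$.

**Theorem 4.2.** *Fix $k>0$. The following problem has an FPRAS. Given a non-empty database $D$, primary keys $\Sigma$, a Boolean query $Q\in\mathsf{SJF}\cap\mathsf{GHW}_k$, and a non-zero table $w_B$ with integer weights over each block $B$, compute $\mathsf{val}(w_D)/|w_D|$.*

The table $w_D$ may have exponentially many rows. We will multiply the tables two at a time and shrink each intermediate product.

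### 4.2 Covers

**Definition 4.3 (Cover).** A *cover* of a part $E$ is a family $\mathcal C$ of subsets of $\mathcal P(E)$ with the following property. Whenever $X\subseteq E$, $Y\subseteq D\setminus E$ and $X\cup Y\models Q$, there is a $C\in\mathcal C$ such that

$$X\in C\qquad\text{and}\qquad X'\cup Y\models Q\ \text{ for all }X'\in C.\qquad∎$$

A *merge schedule* starts with the partition of $D$ into blocks and, $m-1$ times, replaces two members of the current partition by their union.

**Lemma 4.4.** *One can compute in polynomial time a merge schedule and, for each part $E$ that it creates, a description of a cover $\mathcal C_E$ with at most $n^{3k+1}$ members. Given $X\subseteq E$ and $C\in\mathcal C_E$, one can decide $X\in C$ in polynomial time.*

The schedule follows the decomposition of $Q$, and each member of a cover corresponds to a way of matching the atoms at one node. Appendix A gives the proof, which is the only place where self-join-freeness is needed.

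### 4.3 The Approximation Scheme

Let $w$ be a table over $E$, let $\mathcal C$ be a cover of $E$, and let $M\geq 1$ be an integer. A *cell* is a set of rows $C\times\{\ell\}$, where $C\in\mathcal C\cup\{\mathcal P(E)\}$ and $0\le\ell\le|E|$. Cells may overlap, and every row lies in at least one.

> **Algorithm 1: $\mathsf{Shrink}(w,\mathcal C,M)$**
>
> 1. Assign each row of positive weight to a cell of least $w$-weight among those that contain it. A *group* is the non-empty set of rows assigned to one cell.
> 2. From each group $G$, draw $M$ rows with replacement, choosing $r$ with probability $w(r)/w(G)$. All draws are independent.
> 3. Return the table $\hat w$ in which each draw from $G$ adds $w(G)/M$ to the weight of the drawn row.

**Lemma 4.5.** *The table $\hat w=\mathsf{Shrink}(w,\mathcal C,M)$ has the following properties.*

1. *It has at most $M(|\mathcal C|+1)(n+1)$ rows of positive weight. For each $\ell$, the rows of length $\ell$ have the same total weight in $\hat w$ as in $w$.*
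2. *For every fixed table $u$ over $D\setminus E$ and every $0<\eta<1$, the number $Z=\mathsf{val}(w\otimes u)$ satisfies*
$$\Pr\big[\,|\mathsf{val}(\hat w\otimes u)-Z|>\eta Z\,\big]\le 2e^{-\eta^2M/3}.$$

The idea, made precise in Appendix B, is as follows. Whenever a row completes a row of $u$ to a database that satisfies $Q$, an entire cell does so too, and that cell is at least as heavy as the row's group. Hence no draw contributes more than $Z/M$. Note that $\mathsf{Shrink}$ does not need to know $u$.

> **Algorithm 2: $\mathsf{Estimate}$**
>
> 1. Set $\eta=\epsilon/(2m)$ and $M=\lceil 3/\eta^2\rceil\cdot\lceil\log_2(4m/\delta)\rceil$.
> 2. Compute the schedule and the covers of Lemma 4.4. Give each block $B$ its table $w_B$.
> 3. Follow the schedule. When two parts with tables $w_1,w_2$ are merged into $E$, give $E$ the table $\mathsf{Shrink}(w_1\otimes w_2,\mathcal C_E,M)$.
> 4. Return $\mathsf{val}(w)/|w|$, where $w$ is the table given to $D$.

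Theorem 4.2 follows by applying Lemma 4.5 once per merge, with $u$ the product of all the other current tables. See Appendix C.

## 5 Combined Approximations

We now derive Theorem 3.2. The case $D=\emptyset$ is trivial. We may assume that $Q$ is Boolean by substituting $\bar c$ for $\bar x$, which keeps the query in $\mathsf{SJF}\cap\mathsf{GHW}_k$. If $\bar c$ gives two values to a repeated variable of $\bar x$, both frequencies are 0.

A justified operation deletes facts from a single block, and whether it is justified depends only on what remains of that block. Consistency is also checked block by block. Therefore:

> **(∗)** Choosing a complete $(D,\Sigma)$-repairing sequence is the same as choosing a complete $(B,\Sigma)$-repairing sequence for every block $B$, together with an interleaving of these sequences. The result is the union of their results.

### 5.1 The Case of Uniform Repairs

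A block with one fact has itself as its only operational repair. The operational repairs of a larger block are its singletons and the empty set. To reach the empty set, delete single facts until two remain and then delete both.

Let $w_B$ give weight 1 to the row $(X,0)$ for each operational repair $X$ of $B$, and weight 0 to all other rows. By (∗), the table $w_D$ gives weight 1 to $(X,0)$ for each $X\in\mathsf{ORep}(D,\Sigma)$, and weight 0 to all other rows. Hence $\mathsf{val}(w_D)/|w_D|=\mathsf{RF}^{\mathsf{ur}}$, and Theorem 4.2 applies.

Omitting the rows $(\emptyset,0)$ gives the same conclusion for the classical repairs of [2], a variant also noted in [8].

### 5.2 The Case of Uniform Sequences

Let $w_B(X,\ell)$ be the number of complete $(B,\Sigma)$-repairing sequences of length $\ell$ with result $X$. Sequences of lengths $\ell_1,\dots,\ell_m$ on the $m$ blocks have $(\ell_1+\dots+\ell_m)!/(\ell_1!\cdots\ell_m!)$ interleavings. By (∗), $w_D(X,\ell)$ is thus the number of complete $(D,\Sigma)$-repairing sequences of length $\ell$ with result $X$. Hence $\mathsf{val}(w_D)/|w_D|=\mathsf{RF}^{\mathsf{us}}$.

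It remains to compute $w_B$. For $i\in\{0,1\}$, let $N_i(b,\ell)$ count the complete sequences of length $\ell$ that leave $i$ facts of a block of size $b$. For $b\le1$, this number is 1 if $b=i$ and $\ell=0$, and 0 otherwise. For $b\ge2$, the first operation deletes any one fact or any two facts, so $N_i(b,0)=0$ and

$$N_i(b,\ell)=b\,N_i(b-1,\ell-1)+\binom b2 N_i(b-2,\ell-1)\qquad(\ell\ge1).$$

For $b,\ell\le n$ these numbers are at most $n^{2n}$, so they can be tabulated in polynomial time. By symmetry among the facts of $B$,

$$w_B(\emptyset,\ell)=N_0(|B|,\ell),\qquad w_B(\{f\},\ell)=N_1(|B|,\ell)/|B|\quad(f\in B),$$

and all other weights are 0. Theorem 4.2 applies again, and Theorem 3.2 is proved. ∎

**Example 5.1.** In Example 1.1, the Booked block has 3 complete sequences of length 1 and 9 of length 2. The Dest block has 3, all of length 1. Thus $|w_D|=\binom21\cdot3\cdot3+\binom32\cdot9\cdot3=99$. The fact Booked(ann, f1) survives in one sequence of length 1 and two of length 2, and Dest(f1, Rome) survives in one. Thus $\mathsf{val}(w_D)=\binom21\cdot1+\binom32\cdot2=8$. ∎

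## 6 Future Work

We have not tried to optimize the running time, and it would be useful to sample from a product of two tables without constructing it. The proof also depends on the division of the database into independent blocks. It therefore does not address arbitrary keys or functional dependencies, the cases left open in [8].

## A Proof of Lemma 4.4

By (F1), compute a decomposition $(T,\chi,\lambda)$ of $Q$ of width at most $3k+1$, and root it. For each atom $\alpha$, fix a node $t(\alpha)$ whose bag contains the variables of $\alpha$. *Attach* each block to $t(\alpha)$, where $\alpha$ is the atom with the block's relation name. There is at most one such atom because $Q$ is self-join-free. If there is none, attach the block to the root.

**The Schedule.** For a node $c$, let $D_c$ be the union of the blocks attached in the subtree rooted at $c$. Visit the nodes bottom-up. At a node $v$, take the blocks attached to $v$ and the non-empty parts $D_c$ of its children $c$, and merge them two at a time into $D_v$.

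A part $E$ created at $v$ is the union of some blocks attached to $v$ and of the parts $D_c$ of some children $c$. Let $U$ be the set of nodes in the subtrees of these children. Blocks attached in $U$ are contained in $E$, and blocks attached outside $U\cup\{v\}$ are disjoint from $E$.

**The Cover.** For each homomorphism $a$ from $\lambda(v)$ to $D$, let

$$C_a=\{X\subseteq E:\ \text{some homomorphism from }Q\text{ to }X\cup(D\setminus E)\text{ extends }a\},$$

and let $\mathcal C_E$ consist of these sets. Since $a$ is determined by the images of at most $3k+1$ atoms, there are at most $n^{3k+1}$ choices of $a$, and they can be listed in polynomial time. To decide $X\in C_a$, substitute $a$ into $Q$ and use (F2).

To see that $\mathcal C_E$ is a cover, let $h$ be a homomorphism from $Q$ to $X\cup Y$, where $X\subseteq E$ and $Y\subseteq D\setminus E$. Let $a$ be its restriction to the variables of $\lambda(v)$. Then $X\in C_a$. Take any $X'\in C_a$, witnessed by a homomorphism $h'$. Both $h$ and $h'$ extend $a$, so they agree on $\chi(v)$.

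Let $g$ follow $h'$ on the variables that occur in a bag of $U$, and $h$ on all other variables. By connectedness, a variable that occurs in bags both inside and outside $U$ belongs to $\chi(v)$. So $g=h'$ on every bag in $U$, and $g=h$ on every bag outside $U$. Now consider an atom $\alpha$. Its images under $h$ and $h'$ lie in blocks attached to $t(\alpha)$.

- If $t(\alpha)\in U$, then $g(\alpha)=h'(\alpha)$ lies in $E$, and hence in $X'$.
- If $t(\alpha)\notin U\cup\{v\}$, then $g(\alpha)=h(\alpha)$ lies outside $E$, and hence in $Y$.
- If $t(\alpha)=v$, then $g(\alpha)=h'(\alpha)=h(\alpha)$. This fact is in $X'$ if it lies in $E$, and in $Y$ otherwise.

Thus $g$ is a homomorphism from $Q$ to $X'\cup Y$. ∎

## B Proof of Lemma 4.5

**Item (1).** There are at most $(|\mathcal C|+1)(n+1)$ cells. The rows of a group $G$ all have the same length, and they are replaced by at most $M$ of them, with total weight $w(G)$.

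**Item (2).** Write $[P]$ for 1 if $P$ holds and 0 otherwise. For a row $(X,\ell)$ over $E$, put

$$\varphi(X,\ell)=\sum_{(Y,j)}\binom{\ell+j}{\ell}\,u(Y,j)\,[X\cup Y\models Q].$$

Then $Z=\sum_r w(r)\varphi(r)$ and $\mathsf{val}(\hat w\otimes u)=\sum_r\hat w(r)\varphi(r)$. We claim that

$$w(G)\,\varphi(r)\le Z\qquad\text{for every group }G\text{ and every }r\in G.\tag{1}$$

Let $r=(X,\ell)$. Suppose that $Y\subseteq D\setminus E$ and $X\cup Y\models Q$, and take $C\in\mathcal C$ as in Definition 4.3. The cell $C\times\{\ell\}$ contains $r$, while $G$ is a subset of a lightest cell containing $r$. So $w(G)\le w(C\times\{\ell\})$. Every $X'\in C$ satisfies $X'\cup Y\models Q$, which gives

$$w(G)\,[X\cup Y\models Q]\ \le\ \sum_{X'\subseteq E}w(X',\ell)\,[X'\cup Y\models Q].$$

This inequality also holds, trivially, when $X\cup Y\not\models Q$. Multiply it by $\binom{\ell+j}{\ell}u(Y,j)$ and sum over $(Y,j)$. We obtain $w(G)\varphi(r)\le\sum_{X'}w(X',\ell)\varphi(X',\ell)\le Z$, which is (1).

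A draw of $r$ from $G$ adds $w(G)\varphi(r)/M$ to $\mathsf{val}(\hat w\otimes u)$. By (1), this amount lies in $[0,Z/M]$. The $M$ draws from $G$ add $\sum_{r\in G}w(r)\varphi(r)$ in expectation. Hence $\mathsf{val}(\hat w\otimes u)$ is a sum of independent variables in $[0,Z/M]$, and its mean is $Z$. If $Z=0$, the sum is 0. Otherwise (F3), with $b=Z/M$, gives the stated bound. ∎

## C Proof of Theorem 4.2

We show that $\mathsf{Estimate}$ is an FPRAS.

**The Numerator.** After $t$ merges, the current tables are over parts that partition $D$. Let $Z_t$ be $\mathsf{val}$ of their product. Then $Z_0=\mathsf{val}(w_D)$, and $Z_{m-1}$ is the numerator returned by the algorithm.

Condition on all draws made before merge $t$. This fixes the two tables $w_1,w_2$ being merged and the product $u$ of the other current tables. We have

$$Z_{t-1}=\mathsf{val}\big((w_1\otimes w_2)\otimes u\big),\qquad Z_t=\mathsf{val}\big(\mathsf{Shrink}(w_1\otimes w_2,\mathcal C_E,M)\otimes u\big).$$

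By Lemma 4.5(2), $|Z_t-Z_{t-1}|\le\eta Z_{t-1}$ except with probability at most $2e^{-\eta^2M/3}\le\delta/(2m)$. By a union bound, with probability at least $1-\delta/2$,

$$(1-\epsilon)Z_0\le(1-\eta)^mZ_0\le Z_{m-1}\le(1+\eta)^mZ_0\le e^{\epsilon/2}Z_0\le(1+\epsilon)Z_0 .$$

**The Denominator.** The total weight at each length in a product depends only on the corresponding totals of its factors, and $\mathsf{Shrink}$ preserves these totals. By induction, the table given to a part $E$ has the same totals as $w_E$. In particular, the returned denominator is exactly $|w_D|$, which is positive.

**The Running Time.** Each table given to a part is an input table or has at most $M(n^{3k+1}+1)(n+1)$ rows. So each product, membership test and grouping takes polynomially many operations, by Lemma 4.4. The final value is computed using (F2).

The numbers involved have polynomially many bits. Indeed, by induction, the table given to a part with $p$ blocks has weights that are integer multiples of $M^{-(p-1)}$. These weights are at most $|w_E|\le n!\prod_B|w_B|$.

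Finally, a draw needs a uniform integer from a range of polynomial bit length. We obtain it from fair coins by rejection, with success probability at least $1/2$ per attempt. There are at most $L=mM(n^{3k+1}+1)(n+1)$ draws. If one of them fails $\lceil\log_2(2L/\delta)\rceil$ times, we stop and return 0. This makes the running time polynomial in the worst case, and adds at most $\delta/2$ to the probability of error. ∎
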